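\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence and divergence of the Bregman ADMM\\
for Wasserstein barycenters with unknown supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
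The 3-block Bregman ADMM (B-ADMM) is a standard solver for the nonconvex barycenter
problem in D2-clustering, and its convergence has been an open question. We answer this
question, in both directions, for large fixed penalty parameters. Suppose that the masses
of the input distributions avoid finitely many hyperplanes, or that the weights of the
barycenter are prescribed. Then, from every positive feasible plan and zero multiplier,
the whole sequence of plans and barycenters converges to a stationary point. Nothing is
assumed about the iterates: the multipliers are proved to be bounded, and atoms may lose
all their mass. For arbitrary data with free weights the statement is false. For two
uniform distributions on four points in the plane, every large penalty admits an open set
of nearly feasible starting points from which the barycenters do not converge. This
example persists under perturbation of the support points.
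\end{abstract}

\section{Introduction}

Images, documents and many other objects are routinely stored as finitely supported
probability distributions. D2-clustering \cite{LW08} groups such data as $K$-means groups
vectors, with the $\ell_2$-Wasserstein distance in place of the Euclidean one. Its costly
step is to find the centroid of a cluster, a Wasserstein barycenter with a given number
of atoms. When the positions of the atoms are unknown, this is a nonconvex program over a
large polytope of transport plans.

Ye, Wu, Wang and Li \cite{YWWL17} attack this program with a single-loop method, the
3-block B-ADMM. It takes the Bregman ADMM of Wang and Banerjee \cite{WB14}, whose two
Kullback--Leibler subproblems have closed forms, and adds a third block that moves the
atoms. Its convergence was tested numerically in \cite{YWWL17} but not proved. Qian and
Pan \cite{QP18} raised the question explicitly, recalling that a 3-block ADMM may diverge
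even on convex problems \cite{CHYY16}. This gap motivated their inexact proximal
alternating minimization method, which needs an inner solver for a large quadratic
program at every step.

The available theory does not decide the question. The analysis in \cite{WB14} needs
convexity. For linear optimal transport, Hou and Toh \cite{HT26} recently proved linear
convergence of a variant with a logarithmic multiplier update, under a positive feasible
start, a zero initial multiplier and a large fixed penalty. Standard analyses of nonconvex
ADMM use a quadratic penalty, and they control the multiplier through a smooth
unconstrained block \cite{HLR16,WYZ19} or through an added smoothing sequence
\cite{ZL20}. Khoo, Tang and Toh \cite{KTT25} treat a nonconvex Bregman ADMM for the Bethe
variational problem, where the iterates can be kept away from the boundary. For the
Gromov--Wasserstein problem, Li et al.\ \cite{Li23} drop the multiplier and obtain
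subsequential convergence for a relaxed problem, and Zhang and Uribe \cite{ZU26} recover
feasibility by varying the parameters. In the B-ADMM both copies of the plan are
constrained, the penalty is fixed, and the plans typically tend to the boundary, where the
entropy is singular.

The main contribution of this paper is an answer for all large penalties $\varrho$. It
consists of two theorems.
\begin{itemize}
\item \emph{Convergence} (Theorem~\ref{thm:conv}). Let the input masses be nondegenerate,
which holds outside finitely many hyperplanes, and let the support points be arbitrary.
If $\varrho$ exceeds a threshold that depends only on the data, then the plans and
barycenters of the unmodified B-ADMM converge to a stationary point, from every positive
and nearly feasible start. If the weights of the barycenter are prescribed, as is allowed
in \cite{CD14}, the same holds for all input masses.
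\item \emph{Divergence} (Theorem~\ref{thm:div}). With free weights and uniform input
masses, no such threshold exists in general. In a planar example with three atoms, the
weight of one atom has lower limit $0$ and upper limit at least $c/\varrho$, and this atom
reappears alternately at two distant places. This happens for every large $\varrho$, on
open sets of starting points and of support points.
\end{itemize}

The convergence proof uses neither descent of the augmented Lagrangian nor the
Kurdyka--{\L}ojasiewicz property. It rests on three facts. First, a Lyapunov function with
many scales keeps the multiplier bounded however the cost matrix varies. Second, the
entropic projections of the iterates onto the feasible set obey a mirror descent
recursion, and this confines each atom near one of finitely many positions. Third,
eliminating the positions leaves a concave objective, so the relative entropy from a
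nearby stationary plan almost increases along the run. This reversed Fej\'er inequality
forces convergence.

Several tools are borrowed. The energy identity is that of \cite{WB14}, and the bound on
scaled projections is from \cite{St89,To90}. Lemma~\ref{lem:trap} is a version of a
familiar argument from stochastic approximation \cite{Be99}. Optimality is read off from
the logarithm of the iterates much as in \cite{CS26}; see also \cite{We18}. The first fact
above is close in spirit to the perceptron cycling theorem \cite{BL70}.

Section~\ref{sec:pre} collects notation and two general lemmas. Section~\ref{sec:alg}
describes the model and the algorithm. Section~\ref{sec:conv} proves convergence, and
Section~\ref{sec:div} constructs the divergent example.

\section{Notation and preliminaries}\label{sec:pre}

Arrays are regarded as vectors in $\R^M$, with entries indexed by $\alpha$ and Euclidean
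norm $\|\cdot\|$. Logarithms, exponentials, products and quotients of arrays are
entrywise. The letters $K$ and $c$, and the constants in $O(\cdot)$, are positive numbers
that depend only on the problem data and may change from line to line. For $P\ge0$ and
$Y>0$ put
\[
 \KL(P,Y):=\sum_\alpha\big(P_\alpha\log(P_\alpha/Y_\alpha)-P_\alpha+Y_\alpha\big).
\]
Every term is nonnegative. If $\log(P_\alpha/Y_\alpha)$ is bounded, the term is comparable
to $Y_\alpha\log^2(P_\alpha/Y_\alpha)$ and to $(P_\alpha-Y_\alpha)^2/Y_\alpha$. For
$y,y'>0$ we have $y'-y=\ell\log(y'/y)$, where the logarithmic mean $\ell$ lies between $y$
and $y'$.

\subsection{Entropic projection onto a polytope}

Let $\mathcal L\subseteq\R^M$ be an affine subspace and let $\cN$ be the orthogonal
complement of its direction space. Assume that $\cP:=\mathcal L\cap\R^M_+$ is bounded and
contains a positive point. For $Y>0$ define
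\[
 \widehat Y:=\argmin_{P\in\cP}\KL(P,Y),\qquad I(Y):=\KL(\widehat Y,Y).
\]
The optimality conditions give $\widehat Y>0$ and $\log(\widehat Y/Y)\in\cN$.

\begin{lemma}\label{lem:proj}
The following assertions hold.
\begin{itemize}
\item[(i)] $\|\widehat Y-Y\|\le K\dist(Y,\mathcal L)$ for every $Y>0$.
\item[(ii)] If $P,P'\in\cP$ are positive and $\log(P'/P)=H+V$ with $V\in\cN$, then
$\|V\|\le K\|H\|$.
\item[(iii)] $I(Y)\to0$ uniformly as $\dist(Y,\cP)\to0$.
\item[(iv)] For each nonempty polytope $\mathcal Q\subset\R^M_+$ there is $c>0$ such that
every $Y$ with $\dist(Y,\mathcal Q)\le c$ satisfies $Y_\alpha\ge c$ on the support of some
vertex of $\mathcal Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the columns of $B$ be a basis of $\cN$. By \cite{St89,To90}, the matrices
$\Pi_D:=B(B^{\top}DB)^{-1}B^{\top}D$ are bounded uniformly over all positive diagonal
matrices $D$. For (i), take logarithmic means in $D$, so that
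$\widehat Y-Y=D\log(\widehat Y/Y)\in D\cN$. Since $\Pi_D^{\top}$ fixes $D\cN$ and
annihilates $\cN^\perp$, we get $\widehat Y-Y=\Pi_D^{\top}(P-Y)$ for every
$P\in\mathcal L$. For (ii), choose $D$ with $D(H+V)=P'-P\in\cN^\perp$. Then
$V=-\Pi_DH$. Part (iii) follows by compactness, since $\KL(P,Y)\to0$ as $Y\to P$. For
(iv), if $\mathcal Q$ has $\nu$ vertices, then each of its points is entrywise at least
$1/\nu$ times some vertex.
\end{proof}

\subsection{Inexact descent sequences}

\begin{lemma}\label{lem:trap}
Let $f$ and $h\ge0$ be continuous on a compact subset $\Omega$ of a Euclidean space, and
let $f$ take finitely many values on $\{h=0\}$. For all $L,\eta>0$ there is $\delta>0$
with the following property. If $0<\gamma\le\delta$ and $p^k\in\Omega$ satisfy
\[
 \|p^{k+1}-p^k\|\le L\gamma,\qquad f(p^{k+1})\le f(p^k)-\gamma h(p^k)+\gamma\delta
\]
for all large $k$, then $h(p^k)\le\eta$ for all large $k$.
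\end{lemma}
\begin{proof}
Call the values of $f$ on $\{h=0\}$ critical. Choose $\ell>0$ such that $h$ varies by at
most $\eta/2$ over distance $\ell$. Choose $\kappa>0$ such that $3\kappa$ is less than
$\eta\ell/(4L)$ and less than every gap between critical values. By compactness there is
$\beta\in(0,\eta/2)$ such that $f$ is within $\kappa$ of a critical value on
$\{h\le\beta\}$. Take $\delta\le\min\{\beta/2,\sqrt\kappa\}$, and discard finitely many
terms.

A step from a point with $h>\beta$ lowers $f$ by at least $\gamma h/2$, so the sequence
visits $\{h\le\beta\}$ infinitely often. Between consecutive visits $f$ rises by at most
$\kappa$. Hence the nearest critical value is nonincreasing along the visits, and is
eventually constant. If $h(p^k)>\eta$ after that, then $h>\eta/2$ for at least
$\ell/(L\gamma)$ consecutive steps. Between the two surrounding visits $f$ then drops by
at least $\eta\ell/(4L)-\kappa>2\kappa$, a contradiction.
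\end{proof}

\section{The B-ADMM for computing a barycenter}\label{sec:alg}

\subsection{The barycenter problem and nondegenerate masses}

For $t=1,\dots,N$, let the $t$-th input distribution have support points $a^t_j\in\R^d$
and masses $b^t_j>0$, $j=1,\dots,n_t$. Let $X$ be the convex hull of all the $a_j^t$. We
seek a distribution $Q=\{(x_i,w_i):i=1,\dots,m\}$ that minimizes the sum of the squared
Wasserstein distances to the inputs.

A plan has entries $\alpha=(t,i,j)$, so $M=m\sum_tn_t$. We speak of block $t$, row $(t,i)$
and column $(t,j)$, and write $Z_i$ for the part of $Z$ that belongs to atom $i$. Define
the affine spaces
\[
 \cA:=\Big\{Z:\sum_iZ_{tij}=b_j^t\ \ \forall t,j\Big\},\qquad
 \cB:=\Big\{Y:\sum_jY_{tij}=w_i\ \ \forall t,i\Big\}.
\]
In the model with \emph{free weights}, $w=w(Y)$ may be any vector with $\sum_iw_i=1$. In
the model with \emph{prescribed weights}, $w$ is a given positive probability vector. With
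$\mathcal L:=\cA\cap\cB$ and $F(x)_{tij}:=\|x_i-a^t_j\|^2$, the problem is
\begin{equation}\label{eq:prob}
 \min\big\{\ip{F(x)}{P}:\ P\in\cP,\ x\in\R^{md}\big\}.
\end{equation}
Let $\chi_i(Z):=\sum_{t,j}Z_{tij}a_j^t/\sum_{t,j}Z_{tij}$ be the centroid of $Z_i\neq0$,
and let $G(P):=\min_x\ip{F(x)}{P}$. For $P\in\cP$,
\begin{equation}\label{eq:var}
 \ip{F(x)}{P}=G(P)+N\sum_{i:\,w_i(P)>0}w_i(P)\|x_i-\chi_i(P)\|^2 .
\end{equation}
A pair $(P,x)$ is \emph{stationary} if $P$ minimizes $\ip{F(x)}{\cdot}$ over $\cP$ and
$x_i=\chi_i(P)$ whenever $w_i(P)>0$. These are the KKT points of \eqref{eq:prob}, and with
free weights they are the critical points of \cite{QP18}.

We have $\cN=\cN_\cA+\cN_\cB$, the sum of the normal spaces of $\cA$ and $\cB$. Here
$\cN_\cA$ consists of the arrays $\phi=(\phi_{tj})$ that are constant on columns. The
space $\cN_\cB$ consists of the arrays $\lambda=(\lambda_{ti})$ that are constant on rows
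and, if the weights are free, have $\sum_t\lambda_{ti}$ independent of $i$.

\begin{definition}\label{def:nd}
In the model with free weights, the masses $b=(b_j^t)$ are \emph{nondegenerate} if the
following holds. Whenever $\phi\in\cN_\cA$, $\lambda\in\cN_\cB$, and $\phi+\lambda$
vanishes on the support of some $P\in\cP$, the number $\phi_{tj}$ does not depend on $j$.
\end{definition}

\begin{remark}\label{rem:nd}
The condition does not involve the support points, and it holds for all $b$ outside
finitely many hyperplanes. Indeed, suppose that some $\phi+\lambda$, with $\phi$
nonconstant in some block, vanishes on a set $S$ of entries. Fix one such pair for $S$,
and shift a constant so that $\sum_t\lambda_{ti}=0$. If $S$ is the support of $P\in\cP$,
then $\sum_{t,j}\phi_{tj}b_j^t=\ip{\phi+\lambda}{P}=0$, a nontrivial equation for the
probability vectors $b^t$. There are only finitely many sets $S$.
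\end{remark}

\begin{lemma}\label{lem:nd}
Let the weights be free and $b$ be nondegenerate. Let $Y,Y'\in\cB$ be positive, with
$\xi:=\log(Y'/Y)=H+\phi+\lambda$, $\phi\in\cN_\cA$ and $\lambda\in\cN_\cB$. Let $S$ be the
support of a point of $\cP$, and put $\tau:=\|H\|+\max_{\alpha\in S}|\xi_\alpha|$. Then
$\xi=O(\tau)$ and $\lambda_{ti}-\lambda_{ti'}=O(\tau)$ for all $t,i,i'$.
\end{lemma}
\begin{proof}
The linear forms $\phi_{tj}-\phi_{t1}$ vanish on the kernel of
$(\phi,\lambda)\mapsto(\phi+\lambda)|_S$, so they are $O(\tau)$. Thus
$\xi_{tij}=\tilde\lambda_{ti}+O(\tau)$ with $\tilde\lambda_{ti}:=\lambda_{ti}+\phi_{t1}$.
Summing over row $(t,i)$ gives $\log(w_i(Y')/w_i(Y))=\tilde\lambda_{ti}+O(\tau)$.
Averaging over $t$ shows that the left side is within $O(\tau)$ of a number independent of
$i$. This number is $O(\tau)$, because $w(Y)$ and $w(Y')$ are probability vectors. Hence
$\tilde\lambda_{ti}=O(\tau)$, which gives both claims.
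\end{proof}

\subsection{The algorithm and its energy identity}

\begin{algo}[B-ADMM for \eqref{eq:prob}]\label{alg}
Choose $\varrho>0$, a positive $Y^0\in\cB$, $x^0\in X^m$ and $\Lambda^0\in\R^M$. For
$k=0,1,\dots$, compute
\begin{align*}
 Z^{k+1}&=\argmin_{Z\in\cA,\,Z\ge0}\ \ip{F(x^k)+\Lambda^k}{Z}+\varrho\KL(Z,Y^k),\\
 Y^{k+1}&=\argmin_{Y\in\cB,\,Y\ge0}\ -\ip{\Lambda^k}{Y}+\varrho\KL(Y,Z^{k+1}),\\
 x^{k+1}&=\chi(Z^{k+1}),\qquad\quad
 \Lambda^{k+1}=\Lambda^k+\varrho(Z^{k+1}-Y^{k+1}).
\end{align*}
The $k$-th barycenter is $Q^k:=\{(x^k_i,w_i^k)\}_i$, where $w^k:=w(Y^k)$.
\end{algo}

Write $\gamma:=1/\varrho$, $U^k:=\gamma\Lambda^k$ and $C^k:=F(x^k)$. Since $x^k\in X^m$,
the arrays $C^k$ are bounded. All plans are positive, and there are $\phi^k\in\cN_\cA$ and
$\lambda^k\in\cN_\cB$ with
\begin{equation}\label{eq:rs}
 r^k:=\log\frac{Z^{k+1}}{Y^k}=\phi^k-\gamma C^k-U^k,\qquad
 s^k:=\log\frac{Y^{k+1}}{Z^{k+1}}=\lambda^k+U^k .
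\end{equation}

\begin{remark}\label{rem:alg}
{\bf(a)} The first step rescales the columns of $Y^ke^{-\gamma C^k-U^k}$ to have sums
$b^t_j$. The second rescales the rows of $\widetilde Z:=Z^{k+1}e^{U^k}$ to have sums
$w_i^{k+1}$. With free weights,
$w_i^{k+1}\propto\prod_t(\sum_j\widetilde Z_{tij})^{1/N}$.

\noindent{\bf(b)} With free weights this is Algorithm~3 of \cite{QP18}. The implementation
in \cite{YWWL17} replaces the geometric mean by a heuristic mean, adds a small tolerance
to the plans, and by default moves the atoms every tenth step. We study the method as
displayed, in exact arithmetic.
\end{remark}

Define the dissipation
\[
 D_k:=\KL(Z^{k+1},Y^k)+\KL(Y^{k+1},Z^{k+1})-\tfrac12\|Z^{k+1}-Y^{k+1}\|^2 .
\]
For probability vectors, Pinsker's inequality gives
$\KL(p,q)\ge\frac12\|p-q\|_1^2\ge\|p-q\|^2$. Applied to each block, it yields
\begin{equation}\label{eq:D}
 2D_k\ge\KL(Z^{k+1},Y^k)+\KL(Y^{k+1},Z^{k+1})\ge\|Z^{k+1}-Y^k\|^2+\|Z^{k+1}-Y^{k+1}\|^2 .
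\end{equation}
Since $\dist(Y,\mathcal L)\le K\|Y-Z\|$ for $Y\in\cB$ and $Z\in\cA$,
Lemma~\ref{lem:proj}(i) then gives
\begin{equation}\label{eq:near}
 \|\widehat{Y^l}-Y^l\|\le K\sqrt{D_k}\qquad\text{for }l=k,k+1 .
\end{equation}

\begin{lemma}[cf.\ \cite{WB14}]\label{lem:energy}
For every $P\in\cP$,
\[
 \KL(P,Y^{k+1})+\tfrac12\|U^{k+1}\|^2
 =\KL(P,Y^k)+\tfrac12\|U^k\|^2-D_k+\gamma\ip{C^k}{P-Z^{k+1}} .
\]
\end{lemma}
\begin{proof}
All plans have total mass $N$, so
\begin{align*}
 &\KL(P,Y^{k+1})-\KL(P,Y^k)+\KL(Z^{k+1},Y^k)+\KL(Y^{k+1},Z^{k+1})\\
 &\quad=\ip{Z^{k+1}-P}{r^k}+\ip{Y^{k+1}-P}{s^k}
 =\gamma\ip{C^k}{P-Z^{k+1}}-\ip{U^k}{Z^{k+1}-Y^{k+1}} .
\end{align*}
Now expand $\|U^{k+1}\|^2=\|U^k+Z^{k+1}-Y^{k+1}\|^2$.
\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg}}\label{sec:conv}

Throughout this section we assume one of the following:
\begin{itemize}
\item[(F)] the weights are free and $b$ is nondegenerate;
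\item[(P)] the weights are prescribed, and $b$ is arbitrary.
\end{itemize}
A run of Algorithm~\ref{alg} is called \emph{$\delta$-admissible} if
\[
 1/\varrho\le\delta,\qquad \|\Lambda^0\|/\varrho\le\delta,\qquad \dist(Y^0,\cP)\le\delta .
\]
For $\varrho\ge1/\delta$ this covers $\Lambda^0=0$ with any positive feasible plan, such as
$Y^0_{tij}=w_i^0b_j^t$.

Put $P^k:=\widehat{Y^k}$ and $E_k:=I(Y^k)+\frac12\|U^k\|^2$. Lemma~\ref{lem:energy} with
$P=P^k$ gives
\begin{equation}\label{eq:E}
 E_{k+1}\le E_k-D_k+\gamma\ip{C^k}{P^k-Z^{k+1}}\le E_k-D_k+K\gamma .
\end{equation}
This alone does not bound $E_k$, because $D_k$ hardly sees the multiplier on entries of
small mass. We therefore look more closely at steps with small dissipation.

Given $Y^l$, attach two \emph{pivots} to each entry $\alpha=(t,i,j)$. The pivot $\alpha'$
is the position of a largest entry of $Y^l$ in column $(t,j)$. The pivot $\alpha''$ is the
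position of a largest entry in block $t$ under (F), and in row $(t,i)$ under (P). Ties are
broken by a fixed order.

\begin{lemma}\label{lem:quiet}
Suppose that $\tau:=\gamma+\sqrt{D_k}$ is below a small constant. Then $r^k$ and $s^k$ are
$O(\tau)$ on the support of some point of $\cP$. Moreover, for $l=k,k+1$, with the pivots
taken from $Y^l$,
\begin{equation}\label{eq:pivot}
 r^k_\alpha=U^l_{\alpha'}-U^l_\alpha+O(\tau),\qquad
 s^k_\alpha=U^l_\alpha-U^l_{\alpha''}+O(\tau)\qquad\text{for all }\alpha .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:D}, the plans $Y^k,Z^{k+1},Y^{k+1}$ differ by $O(\tau)$, and so do $U^k$ and
$U^{k+1}$. Hence $r^k$ and $s^k$ are $O(\tau)$ on entries whose mass is bounded below.
These include all pivots. By \eqref{eq:near} and Lemma~\ref{lem:proj}(iv), they also
include the support of a vertex of $\cP$. Now subtract \eqref{eq:rs} at a pivot from
\eqref{eq:rs} at $\alpha$. The term $\phi^k$ cancels, and so does $\lambda^k$ under (P).
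Under (F), it cancels up to $O(\tau)$ by Lemma~\ref{lem:nd} applied to $Y^k$ and $Y^{k+1}$.
\end{proof}

The next result uses nothing about the costs $C^k$ except that they are bounded.

\begin{proposition}\label{prop:stab}
For every $\eta>0$ there is $\delta>0$ such that every $\delta$-admissible run satisfies
$E_k\le\eta$ for all $k$.
\end{proposition}
\begin{proof}
Let $\epsilon_0:=\min\{\eta,1/(8M)\}$. We choose $\epsilon_1,\dots,\epsilon_M,\delta>0$ in
this order, each sufficiently small in terms of the preceding ones. For $1\le q\le M$ put
\[
 J_q^l:=\big\{\alpha:\max(|U^l_\alpha-U^l_{\alpha'}|,|U^l_\alpha-U^l_{\alpha''}|)
 \ge\epsilon_{q-1}\big\},\qquad y_q^l:=\sum_{\alpha\in J^l_q}Y^l_\alpha .
\]
For a partition $\pi$ of the entries into $q$ classes, let $U_\pi$ be obtained by averaging
$U$ over each class. This is an orthogonal projection. Define
\[
 T^l_\pi:=\tfrac12\|U^l_\pi\|^2+y^l_q+\epsilon_q,\qquad
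 W_\pi^l:=\min\{T^l_\pi,\,E_l+2\epsilon_q\},\qquad
 W^l:=\max\Big\{E_l,\ \max_\pi W^l_\pi\Big\}.
\]
Then $E_l\le W^l\le E_l+2\epsilon_1$, and $W^0\le\epsilon_0$ by
Lemma~\ref{lem:proj}(iii). It suffices to show that $W^k\le\epsilon_0$ implies
$W^{k+1}\le W^k$.

\smallskip\noindent\emph{Case 1: $W^{k+1}=E_{k+1}$.} The partition into singletons shows
that $I(Y^{k+1})\ge\epsilon_M$. By Lemma~\ref{lem:proj}(iii) and \eqref{eq:near}, $D_k$ is
bounded below in terms of $\epsilon_M$. So \eqref{eq:E} gives $E_{k+1}\le E_k\le W^k$.

\smallskip
In the remaining cases $W^{k+1}=W_\pi^{k+1}>E_{k+1}$ for some $\pi$, say with $q$ classes.

\smallskip\noindent\emph{Case 2: $D_k\ge3\epsilon_q$.} By \eqref{eq:E},
$W^{k+1}\le E_{k+1}+2\epsilon_q\le E_k\le W^k$.

\smallskip\noindent\emph{Case 3: $D_k<3\epsilon_q$.} Put $g:=\epsilon_{q-1}$. Write
$o_q(1)$ for quantities that tend to zero with $\epsilon_q$ when $g$ is fixed.
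Lemma~\ref{lem:quiet} applies with $\tau=o_q(1)$. As $\|U^k\|\le1$, it shows that $r^k$ and
$s^k$ are bounded, and that $\max(|r^k_\alpha|,|s^k_\alpha|)\ge g/2$ on $J_q^l$. By
\eqref{eq:D},
\begin{equation}\label{eq:y}
 D_k\ge c\,g^2y^l_q\qquad\text{for }l=k,k+1 .
\end{equation}
In particular $y_q^{k+1}=o_q(1)$. Put $\bar U:=U_\pi^{k+1}$. From $T^{k+1}_\pi>E_{k+1}$ we
obtain $\frac12\|\bar U\|^2\ge E_{k+1}-o_q(1)$, and hence $U^{k+1}=\bar U+o_q(1)$.

The values of $\bar U$ on distinct classes differ by at least $2g$. Otherwise, merging two
classes gives a partition $\pi'$ with $q-1$ classes and
\[
 T^{k+1}_{\pi'}\ge\tfrac12\|\bar U\|^2-2Mg^2+g\ge E_{k+1}+g/2 .
\]
Then $W^{k+1}_{\pi'}>E_{k+1}+2\epsilon_q\ge W^{k+1}$, which is impossible.

Using the pivots of $Y^k$, put $\bar r_\alpha:=\bar U_{\alpha'}-\bar U_\alpha$ and
$\bar s_\alpha:=\bar U_\alpha-\bar U_{\alpha''}$. Then $\bar r+\bar U\in\cN_\cA$ and
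$\bar s-\bar U\in\cN_\cB$. Each entry of $\bar r$ and $\bar s$ is zero or at least $2g$ in
modulus. By \eqref{eq:pivot}, $r^k=\bar r+o_q(1)$ and $s^k=\bar s+o_q(1)$, and therefore
\[
 J_q^k=J_q^{k+1}=J:=\{\alpha:(\bar r_\alpha,\bar s_\alpha)\ne(0,0)\}.
\]
For the same reason, $\bar r$ and $\bar s$ vanish on the support of the point $P\in\cP$
given by Lemma~\ref{lem:quiet}. Thus
\[
 \ip{\bar r}{Z^{k+1}}+\ip{\bar s}{Y^{k+1}}
 =\ip{\bar r}{Z^{k+1}-P}+\ip{\bar s}{Y^{k+1}-P}=-\ip{\bar U}{U^{k+1}-U^k}.
\]
By convexity, $\frac12\|U^{k+1}_\pi\|^2-\frac12\|U^k_\pi\|^2\le\ip{\bar U}{U^{k+1}-U^k}$.
Also $Y^{k+1}-Y^k=Z^{k+1}(1-e^{-r^k})+Y^{k+1}(1-e^{-s^k})$. Together these give
\[
 T_\pi^{k+1}-T^k_\pi\le\sum_{\alpha\in J}
 \Big[Z_\alpha^{k+1}\big(1-e^{-r^k_\alpha}-\bar r_\alpha\big)
 +Y_\alpha^{k+1}\big(1-e^{-s_\alpha^k}-\bar s_\alpha\big)\Big].
\]
On bounded sets $1-e^{-u}-u\le-cu^2$, and $Y^{k+1}_\alpha$ is comparable to
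$Z^{k+1}_\alpha$. So each summand is at most $Z_\alpha^{k+1}(-cg^2+o_q(1))\le0$, and
$T_\pi^{k+1}\le T_\pi^k$.

If $W^k_\pi=T^k_\pi$, we are done. If not, then $T^k_\pi>E_k+2\epsilon_q$, so
$y^k_q>\epsilon_q$. Now \eqref{eq:y} and \eqref{eq:E} give $E_{k+1}\le E_k$, and
$W^{k+1}\le E_k+2\epsilon_q=W_\pi^k\le W^k$.
\end{proof}

In the rest of this section, $o(1)$ denotes a bound that tends to zero with $\delta$,
uniformly in $k$ and over all $\delta$-admissible runs. By Proposition~\ref{prop:stab},
\eqref{eq:E} and \eqref{eq:pivot}, the quantities $E_k$, $U^k$, $D_k$, $r^k$ and $s^k$ are
all $o(1)$. We next compare the run with its feasible shadow $P^k$. Put
$\hat w^k:=w(P^k)$ and $\hat x^k:=\chi(P^k)$.

\begin{lemma}\label{lem:shadow}
There is a constant $K_0$ such that
\begin{equation}\label{eq:md}
 \log(P^{k+1}/P^k)=-\gamma(C^k-V^k)\qquad\text{with }V^k\in\cN,\ \|V^k\|\le K_0 .
\end{equation}
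Moreover, for small $\delta$ and $k\ge1$, we have $\|x^k-\hat x^k\|=o(1)$ and
\begin{equation}\label{eq:shadow}
 \sum_i\hat w_i^k\|x_i^k-\hat x_i^k\|^2\le KD_{k-1},\qquad
 \sum_i\frac{\|P_i^k-Z_i^{k+1}\|_1^2}{\hat w_i^k}\le KD_k .
\end{equation}
\end{lemma}
\begin{proof}
Relation \eqref{eq:md} follows from \eqref{eq:rs}, $\log(P^k/Y^k)\in\cN$ and
Lemma~\ref{lem:proj}(ii). The identity
$N\hat w^k_i(\hat x_i^k-x_i^k)=\sum_{t,j}(P^k-Z^k)_{tij}(a_j^t-x_i^k)$ gives
$\|x^k_i-\hat x_i^k\|\le K\|P_i^k-Z^k_i\|_1/\hat w_i^k$. So it suffices to prove, for
$l=k,k+1$, that
\[
 \|P_i^k-Z_i^l\|_1=o(1)\,\hat w_i^k,\qquad
 \sum_i\|P_i^k-Z_i^l\|_1^2/\hat w_i^k\le KD_{l-1}.
\]
Under (P) this follows from \eqref{eq:D} and \eqref{eq:near}. Under (F), \eqref{eq:near},
Lemma~\ref{lem:proj}(iv) and Lemma~\ref{lem:nd} give $\log(P^k/Y^k)=O(\sqrt{D_{l-1}})$ on
all entries. As $\log(Z^l/Y^k)=o(1)$, we get $Z^l/P^k=1+o(1)$, and \eqref{eq:D} gives
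$\sum_\alpha(P^k_\alpha-Z^l_\alpha)^2/P_\alpha^k\le KD_{l-1}$. The Cauchy--Schwarz
inequality completes the proof.
\end{proof}

The following lemma localizes all atoms, including those whose weights tend to zero.

\begin{lemma}\label{lem:local}
There is a finite set $\mathcal X\subset X^m$, depending only on the data, such that every
$\delta$-admissible run has some $x^*\in\mathcal X$ with $\limsup_k\|x^k-x^*\|=o(1)$.
\end{lemma}
\begin{proof}
Write $u_k\approx u'_k$ if $\limsup_k\|u_k-u_k'\|=o(1)$. If $u_{k+1}\approx u_k$ and the
distance from $u_k$ to a fixed finite set is $\approx0$, then for small $\delta$ we have
$u_k\approx u^*$ for a single element $u^*$ of that set. By \eqref{eq:md},
$\hat x^{k+1}-\hat x^k=O(\gamma)$. So it suffices to show that the distance from
$\hat x^k$ to a fixed finite set is $\approx0$.

\smallskip\noindent\emph{Step 1: the plan.} Let $\Omega$ be the compact set of
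$(P,x)\in\cP\times X^m$ with $\sum_{t,j}P_{tij}(a_j^t-x_i)=0$ for all $i$. On $\Omega$
define
\[
 f(P,x):=\ip{F(x)}{P}=G(P),\qquad
 h(P,x):=\min_{V\in\cN,\ \|V\|\le K_0}\ \sum_\alpha P_\alpha(F(x)-V)_\alpha^2 .
\]
Let $(P,x)$ and $(P',x')$ be zeros of $h$ such that $P$ and $P'$ have the same support. On
this support $F(x)$ agrees with an element of $\cN$, so $\ip{F(x)}{P'}=G(P)$. Likewise
$\ip{F(x')}{P}=G(P')$. By \eqref{eq:var}, $G(P)=G(P')$, and $x_i=x_i'$ whenever
$w_i(P)>0$. Hence $f$ takes finitely many values on $\{h=0\}$.

The points $p^k:=(P^k,\hat x^k)$ move by $O(\gamma)$ per step. By
Lemma~\ref{lem:shadow},
\begin{align*}
 f(p^{k+1})-f(p^k)&\le\ip{F(\hat x^k)-V^k}{P^{k+1}-P^k}\\
 &=-\gamma\sum_\alpha P_\alpha^k(F(\hat x^k)-V^k)_\alpha^2+\gamma\,o(1)
 \le-\gamma h(p^k)+\gamma\,o(1).
\end{align*}
Lemma~\ref{lem:trap} gives $h(p^k)\approx0$. By compactness,
$p^k\approx(\bar P^k,\bar x^k)$ for some zeros $(\bar P^k,\bar x^k)$ of $h$. Under (P) all
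weights are positive, so $\bar x^k$ ranges over a finite set and we are done. From now on
assume (F).

\smallskip\noindent\emph{Step 2: the column potentials.} Every $V\in\cN$ has a unique
decomposition $\phi+\lambda$ with $\sum_t\lambda_{ti}=0$ and with $\phi_{t1}=0$ for
$t\ge2$. Write $\varphi(V):=\phi$. Suppose that $V$ vanishes on the support $S$ of some
$P\in\cP$. Then Definition~\ref{def:nd} and $\ip{V}{P}=0$ force $\varphi(V)=0$. By
linearity, for every such $S$ and all $V\in\cN$,
\begin{equation}\label{eq:phi}
 \|\varphi(V)\|\le K\max_{\alpha\in S}|V_\alpha| .
\end{equation}
Let $\bar V^k$ attain the minimum that defines $h(\bar P^k,\bar x^k)$. By Step~1 and
\eqref{eq:phi}, $\varphi(\bar V^k)$ is determined by the support of $\bar P^k$, so it
ranges over a finite set.

We have $\sum_\alpha P_\alpha^k(C^k-\bar V^k)_\alpha^2\approx0$. From
$\ip{V^k-\bar V^k}{P^{k+1}-P^k}=0$ and \eqref{eq:md} it follows that
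\[
 \sum_\alpha P_\alpha^k(C^k-V^k)_\alpha^2
 =\sum_\alpha P^k_\alpha(C^k-V^k)_\alpha(C^k-\bar V^k)_\alpha+O(\gamma)\approx0 .
\]
Take the support $S_k$ of a vertex of $\cP$ on which $\bar P^k\ge c$. On $S_k$ we get
$\bar V^k\approx C^k\approx V^k$ and $V^{k+1}\approx C^{k+1}\approx C^k$. By
\eqref{eq:phi}, $\varphi(V^{k+1})\approx\varphi(V^k)\approx\varphi(\bar V^k)$. Hence
$\varphi(V^k)\approx\bar\phi$ for a single $\bar\phi$ in the finite set above.

\smallskip\noindent\emph{Step 3: one atom.} Fix $i$ and let now
$p^k_{tj}:=P^k_{tij}/\hat w_i^k$, a point in a product of $N$ simplices. On this product
put $\chi(p):=N^{-1}\sum_{t,j}p_{tj}a_j^t$ and
$u(p)_{tj}:=\|\chi(p)-a_j^t\|^2-\bar\phi_{tj}$. Let $f(p):=\ip{u(p)}{p}$, and let $h(p)$
be the sum over $t$ of the variance of $u(p)_t$ under $p_t$. As in \eqref{eq:var},
\[
 \ip{u(p)}{p'}=f(p')+N\|\chi(p)-\chi(p')\|^2 .
\]
If $p$ and $p'$ are zeros of $h$ with the same support, the left side equals $f(p)$. By
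symmetry, $f(p)=f(p')$ and $\chi(p)=\chi(p')$. So $f$ and $\chi$ take finitely many values
on $\{h=0\}$.

By \eqref{eq:md} and Step~2, $p_t^{k+1}$ is proportional to $p^k_te^{-\gamma u_t^k}$ with
$u^k\approx u(p^k)$. Therefore
\[
 \gamma^{-1}\big(f(p^{k+1})-f(p^k)\big)\le\gamma^{-1}\ip{u(p^k)}{p^{k+1}-p^k}
 \approx-h(p^k).
\]
Lemma~\ref{lem:trap} gives $h(p^k)\approx0$. Since $\hat x_i^k=\chi(p^k)$, the proof is
complete.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:conv}
Assume {\rm(F)} or {\rm(P)}. There is $\delta>0$, depending only on the problem data, such
that every $\delta$-admissible run of Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] The sequence $\{\Lambda^k\}$ is bounded, and
$\sum_{k\ge1}\|Z^k-Y^k\|^2<\infty$.
\item[(ii)] There is a stationary point $(P^*,x^*)$ of \eqref{eq:prob} such that
$Z^k\to P^*$, $Y^k\to P^*$, and $x^k_i\to x_i^*$ whenever $w_i(P^*)>0$. In particular, the
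barycenters $Q^k$ converge to $\{(x_i^*,w_i(P^*))\}_i$ in Wasserstein distance.
\end{itemize}
\end{theorem}
\begin{proof}
The multipliers are bounded by Proposition~\ref{prop:stab}. Take $x^*$ from
Lemma~\ref{lem:local} and put $C^*:=F(x^*)$. Since $\mathcal X$ is finite, every smallness
condition on $\delta$ below can be met for all possible $x^*$ at once. By linear
programming duality, $C^*=\phi^*+\lambda^*+\Xi$ with $\phi^*\in\cN_\cA$,
$\lambda^*\in\cN_\cB$, $\Xi\ge0$ and $\min_{P\in\cP}\ip{\Xi}{P}=0$. Put
\[
 \beta_k:=\ip{\Xi}{P^k},\qquad R_k:=N\sum_i\hat w_i^k\|\hat x_i^k-x_i^*\|^2 ,
\]
and let $\cK$ be the polytope of all $P$ such that $(P,x^*)$ is stationary:
\[
 \cK:=\Big\{P\in\cP:\ \ip{\Xi}{P}=0,\ \ \sum_{t,j}P_{tij}(a_j^t-x^*_i)=0\ \ \forall i\Big\}.
\]
Below, $K_*$ denotes constants that may depend on the run.

\smallskip\noindent\emph{Step 1: $\sum_k\beta_k<\infty$.} Let $P'$ and $P''$ be vertices of
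$\cP$ with $\ip{\Xi}{P'}>0=\ip{\Xi}{P''}$. For small $\delta$, Lemma~\ref{lem:local} gives
$\ip{C^k}{P'-P''}\ge c$ for all large $k$. By \eqref{eq:md} and $\log P^k\le0$,
\[
 \ip{P'}{\log P^k}\le\ip{P'-P''}{\log P^k}\le K_*-c\gamma k .
\]
Write $P^k$ as a convex combination of vertices, and let $\vartheta_k$ be the coefficient
of $P'$. Then $P^k\ge\vartheta_kP'$, so $N\log\vartheta_k\le K_*-c\gamma k$. Thus
$\beta_k$ decays geometrically.

\smallskip\noindent\emph{Step 2: a reversed Fej\'er inequality.} For large $k$, the plan
$P^k$ satisfies the equations that define $\cK$ up to $o(1)$. By compactness, for small
$\delta$ the set $\cK$ is nonempty and Lemma~\ref{lem:proj}(iv) applies to $\cK$ and $P^k$
for all large $k$. Hence some vertex $\bar P$ of $\cK$ has
$\liminf_k\KL(\bar P,P^k)<\infty$.

Let $P\in\cK$ and $k\ge1$. By \eqref{eq:md},
\[
 \KL(P,P^{k+1})-\KL(P,P^k)=\KL(P^k,P^{k+1})+\gamma\ip{C^k}{P-P^k}.
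\]
We have $\ip{C^k}{P}\ge G(P)=\ip{C^*}{P}=\ip{C^*}{P^k}-\beta_k$. By \eqref{eq:var} and
\eqref{eq:shadow}, $\ip{C^*-C^k}{P^k}\ge R_k-KD_{k-1}$. Therefore
\begin{equation}\label{eq:rev}
 \KL(P,P^{k+1})-\KL(P,P^k)\ge\gamma\,(R_k-\beta_k-KD_{k-1}).
\end{equation}

\smallskip\noindent\emph{Step 3: summability.} In the first inequality of \eqref{eq:E},
write $C^k=(\phi^*+\lambda^*)+\Xi+(C^k-C^*)$. The three parts satisfy
\begin{align*}
 \ip{\phi^*+\lambda^*}{P^k-Z^{k+1}}&=\ip{\lambda^*}{Y^{k+1}-Z^{k+1}}
 =\ip{\lambda^*}{U^k-U^{k+1}},\\
 \ip{\Xi}{P^k-Z^{k+1}}&\le\beta_k,\\
 \ip{C^k-C^*}{P^k-Z^{k+1}}&\le K\sum_i\|x^k_i-x_i^*\|\,\|P_i^k-Z_i^{k+1}\|_1
 \le K(R_k+D_{k-1}+D_k),
\end{align*}
the last by \eqref{eq:shadow}. So the bounded sequence
$\widetilde E_k:=E_k+\gamma\ip{\lambda^*}{U^k}$ satisfies
\begin{equation}\label{eq:gain}
 D_k\le\widetilde E_k-\widetilde E_{k+1}+\gamma\beta_k+K\gamma(R_k+D_{k-1}+D_k).
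\end{equation}
Sum \eqref{eq:rev} with $P=\bar P$, and \eqref{eq:gain}, over $1\le k<l$. Along a
subsequence of $l$ on which $\KL(\bar P,P^l)$ is bounded, we obtain
\[
 \sum_{k=1}^{l-1}R_k\le K_*+K\sum_{k=1}^{l-1}D_k,\qquad\text{and then}\qquad
 \sum_{k=1}^{l-1}D_k\le K_*+K\gamma\sum_{k=1}^{l-1}D_k .
\]
Here $K$ depends only on the data, so $K\gamma<1$ for small $\delta$. Hence
$\sum_kD_k<\infty$ and $\sum_kR_k<\infty$. With \eqref{eq:D}, this proves (i).

\smallskip\noindent\emph{Step 4: convergence.} Let $P^*$ be a cluster point of $\{P^k\}$.
Since $\beta_k\to0$ and $R_k\to0$, we have $P^*\in\cK$. Sum \eqref{eq:rev} with $P=P^*$
from $k$ to $l-1$, and let $l\to\infty$ along a subsequence with $P^l\to P^*$. This gives
\[
 \KL(P^*,P^k)\le\gamma\sum_{j\ge k}(\beta_j+KD_{j-1})\longrightarrow0 .
\]
Thus $P^k\to P^*$. By \eqref{eq:D} and \eqref{eq:near}, $Y^k\to P^*$ and $Z^k\to P^*$.
Finally, $x_i^k=\chi_i(Z^k)\to\chi_i(P^*)=x_i^*$ if $w_i(P^*)>0$.
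\end{proof}

\section{Divergence for every large penalty}\label{sec:div}

We now show that nondegeneracy cannot be dropped from (F). In the example, two atoms carry
almost all the mass. A third atom can lower the cost at either of two places, but it cannot
hold mass at just one of them without violating the constraints. The multiplier throws it
from one place to the other forever.

\subsection{The instance and the starting points}

Let $N=d=2$ and $m=3$, with free weights. Put $\kappa_1:=1$ and $\kappa_2:=-1$. Block $t$
has four columns of mass $1/4$, labelled $\sigma$ and $\sigma'$ for $\sigma=\pm$. Their
nominal positions are
\[
 a^t_\sigma=\sigma\,(2,3\kappa_t),\qquad a^t_{\sigma'}=\sigma\,(6,0),
\]
and each may be moved by a distance of at most $\rho$. The atoms are labelled $+$, $-$ and
$0$, and we write $Y^t_{i,j}$ for $Y_{tij}$. The entries $(t,\sigma,\sigma)$ and
$(t,\sigma,\sigma')$ are called \emph{main}, the entries $(t,0,\sigma)$ \emph{active}, and
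all others \emph{idle}. Let $P^\circ\in\cP$ be equal to $1/4$ on the main entries and to
$0$ elsewhere.

In this section the constants are absolute, and $\gamma$ and $\rho$ are sufficiently small.
The symbol $o(1)$ tends to zero with $\gamma+\rho$, uniformly in $k$ and in the starting
point. We often omit the index $k$, and $\Delta$ is the increment from time $k$ to $k+1$.
Define
\begin{gather*}
 \omega:=w_0(Y),\qquad v:=\frac18\sum_{\rm main}\sigma\kappa_tU^t_{\sigma,j},\qquad
 \cE:=\KL(P^\circ,Y)+\tfrac12\|U\|^2,\\
 \theta_t:=\frac{\kappa_t}2\log\frac{Y^t_{0,+}}{Y^t_{0,-}},\qquad
 \tau_t:=\tanh\theta_t,\qquad \theta:=\frac{\theta_1+\theta_2}2 .
\end{gather*}
We also use the logarithmic cross ratios
\[
 A_\sigma:=\frac12\log\frac{Y^1_{\sigma,\sigma}Y^2_{\sigma,\sigma}}
 {Y^1_{0,\sigma}Y^2_{0,\sigma}},\qquad
 B_{i\sigma}:=\frac12\log\frac{Y^1_{0,\sigma}Y^2_{0,-\sigma}}
 {Y^1_{i,\sigma}Y^2_{i,-\sigma}}\ \ (i\ne0),\qquad
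 B'_{ti\sigma}:=\frac12\log\frac{Y^t_{i,\sigma}Y^t_{\sigma,\sigma'}}
 {Y^t_{i,\sigma'}Y^t_{\sigma,\sigma}}\ \ (i\ne\sigma),
\]
and put $\bar A:=(A_++A_-)/2$ and $\Theta:=(A_--A_+)/2$. A statement about $A$, $B$ or $B'$
without indices refers to all indices.

Let $L:=\gamma^{-3}$. Let $\mathcal O$ be the set of starting points with $Y^0\in\cB$
positive, $x^0$ in the interior of $X^3$, and
\begin{gather*}
 \gamma<\omega<2\gamma,\qquad |Y^0_\alpha-\tfrac14|<\gamma\ \text{ on main entries},\qquad
 \|U^0\|<\gamma^2,\qquad\|x^0-\chi(Y^0)\|<\gamma,\\
 \bar A>5L,\qquad |\Theta|<\bar A/20,\qquad B>\bar A,\qquad B'>L .
\end{gather*}
This set is open in $\cB\times\R^6\times\R^{24}$. To see that it is nonempty, take
$\omega=3\gamma/2$, $w_\pm=(1-\omega)/2$ and $Y^1_{0,-}=Y^2_{0,+}=e^{-12L}$. Give the idle
entries the value $e^{-40L}$ in the columns $\sigma$ and $e^{-50L}$ in the columns
$\sigma'$. Complete each row to its required sum, with equal values on its two main
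entries if it has any. Finally take $U^0=0$ and $x^0=\chi(Y^0)$. Up to $O(\log L)$, we
then have $A=6L$, $B\ge8L$ and $B'\ge5L$.

\subsection{Analysis of one step}

Put $\zeta_k:=e^{-(L+\gamma k)}$, so that $\sum_k\sqrt{\zeta_k}\le\gamma^2$. Given a
constant $K_1$, call time $k$ \emph{regular} if
\[
 {\rm(R1)}\quad \gamma/K_1\le\cE\le K_1\gamma,\qquad\qquad
 {\rm(R2)}\quad A,\ B,\ B'\ \ge\ L+\gamma k .
\]
On $\mathcal O$ we have $\cE=2\omega+O(\gamma^2)$, so time $0$ is regular if $K_1\ge5$.

\begin{lemma}\label{lem:step}
There is an absolute constant $K_1\ge5$ with the following property. Suppose that the run
starts in $\mathcal O$ and that the times $0,\dots,k$ are regular. Then {\rm(R1)} holds at
time $k+1$, and the following hold at time $k$.
\begin{itemize}
\item[(i)] $x_\sigma=(4\sigma,0)+o(1)$ and
$x_0=\big(\tau_1-\tau_2,\frac32(\tau_1+\tau_2)\big)+o(1)$.
\item[(ii)] $\theta_t=\theta+\kappa_t\Theta+o(1)$ and
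$\log\omega=\max\{|\theta|,|\Theta|\}-\bar A+O(1)$.
\item[(iii)] $\cE=2\omega+4v^2+o(\gamma)$, $\ \Delta\theta=v+o(\sqrt\gamma)$,
$\ \Delta v=O(\omega)$ and $\Delta\log\omega=o(1)$.
\item[(iv)] If $\omega\ge\sqrt{\zeta_k}$, then $\tau_t=\sgn\theta+o(1)$ for $t=1,2$, and
\[
 \Delta\log\omega=v\sgn\theta+o(\sqrt\gamma),\qquad
 \Delta v=-\tfrac14\,\omega\,(\sgn\theta+o(1)).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $\epsilon:=\gamma^{2/5}$, so that $\gamma\le\epsilon^2=o(\sqrt\gamma)$. The estimates
below hold at every time up to $k$. Their constants do not depend on $K_1$, provided that
$\gamma$ is small in terms of $K_1$.

\smallskip\noindent\emph{Step 1: sizes of the entries.} By (R1), $\|U\|\le\epsilon$,
$\omega\le\epsilon^2$, and the main entries of $Y$ are $\frac14+O(\epsilon)$. The
denominator in $B_{i\sigma}$ is a main entry times an idle one, so (R2) makes the idle
entries in the columns $\sigma$ of size $O(\zeta_k\omega)$. The bound on $B'$ extends this
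to all idle entries. By Remark~\ref{rem:alg}(a), $r^k$ and $s^k$ are $O(\epsilon)$. In
particular $\Delta\log\omega=o(1)$, and $x=\chi(Y)+o(1)$ at all times up to $k$. This gives
(i). Part (ii) follows from the definitions and from
$\omega=(2+o(1))(Y^t_{0,+}Y^t_{0,-})^{1/2}\cosh\theta_t$.

If $\theta\ge0$, then $\tau_1+\tau_2\ge0$, and so
\[
 \omega^2(1-\tau_1)^2\le\omega^2(1-\tau_1)(1+\tau_2)=O(Y^1_{0,-}Y^2_{0,-})=O(\zeta_k^2).
\]
The same argument applies to $\tau_2$ and to $\theta<0$. Call the step \emph{loaded} if
$\omega\ge\sqrt{\zeta_k}$. In a loaded step we thus have
$\tau_t=\sgn\theta+O(\sqrt{\zeta_k})$.

\smallskip\noindent\emph{Step 2: the main entries.} On these entries write
$U^t_{\sigma,j}=u_t+\sigma\kappa_tv+f^t_{\sigma,j}$, where $f$ is orthogonal to the block
constants and to $(\sigma\kappa_t)$. Each column has one main entry, so the main entries of
$Z^{k+1}$ are $\frac14+O(\omega)$. By Remark~\ref{rem:alg}(a), those of $Y^{k+1}$ are within
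$O(\omega)$ of
\[
 \tilde w_\sigma\,\frac{\exp U^t_{\sigma,j}}{\Sigma_{t\sigma}},\qquad\text{where}\quad
 \Sigma_{t\sigma}:=\exp U^t_{\sigma,\sigma}+\exp U^t_{\sigma,\sigma'},\quad
 \tilde w_\sigma\propto\sqrt{\Sigma_{1\sigma}\Sigma_{2\sigma}},\quad
 \tilde w_++\tilde w_-=1 .
\]
This expression does not depend on $u_1,u_2,v$. The mean of $f$ over row $(t,\sigma)$ is
independent of $t$ and odd in $\sigma$, so the expression equals
$\frac14(1+f^t_{\sigma,j})+O(\|f\|^2)$. Hence
\[
 f^{k+1}=\tfrac34f^k+O(\|f^k\|^2+\omega).
\]
Since $\|f\|\le\epsilon$, $\Delta\log\omega=o(1)$, and $\|f\|\le\omega$ at time $0$,
induction gives $f=O(\omega)$. Therefore the main entries of $Y^k$ and $Y^{k+1}$ are
$\frac14+O(\omega)$, and $r^k$ and $s^k$ are $O(\omega)$ on them. It follows that
$\Delta U=O(\omega)$ and, by Lemma~\ref{lem:energy}, that $\Delta\cE=O(\omega)$. So all
unloaded steps together change $U$ and $\cE$ by $O(\gamma^2)$.

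\smallskip\noindent\emph{Step 3: the active entries.} On the main entries, \eqref{eq:rs}
gives
\[
 \phi_{t\sigma}=u_t+\sigma\kappa_tv+O(\epsilon^2),\qquad
 \lambda_{t\sigma}=-u_t-\sigma\kappa_tv+O(\epsilon^2).
\]
Put $\mu_t:=\lambda_{t0}+u_t$. Since $\lambda\in\cN_\cB$, we have
$\mu_1+\mu_2=O(\epsilon^2)$. Moreover
$\Delta\log Y^t_{0,\sigma}=\sigma\kappa_tv+\mu_t+O(\epsilon^2)$. This gives
\[
 \Delta\theta_t=v+O(\epsilon^2),\qquad
 \Delta\log\omega=v\tau_t+\mu_t+O(\epsilon^2)\qquad\text{for }t=1,2 .
\]
In a loaded step it follows that $\mu_t=O(\epsilon^2)$ and
$\Delta\log\omega=v\sgn\theta+O(\epsilon^2)$.

Let $\ell(Y):=\sum_{\rm main}\sigma\kappa_tY^t_{\sigma,j}$. By the row constraints,
$\ell(Y^k)$ and $\ell(Y^{k+1})$ are $O(\zeta_k\omega)$. By the column constraints,
$\ell(Z^{k+1})=-\omega(\tau_1+\tau_2+o(1))$. Since $8\Delta v=\ell(Z^{k+1}-Y^{k+1})$, this
completes the proof of (iv). It also shows that $\|Z^{k+1}-Y^k\|\ge c\,\omega$ in a loaded
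step.

\smallskip\noindent\emph{Step 4: the other multipliers.} The idle entries of $U$ are
$O(\gamma^2)$, since their increments are $O(\zeta_k)$. The sum of $U$ over a block is
conserved. Hence $4u_t+U^t_{0,+}+U^t_{0,-}=O(\gamma^2)$. If $g$ is the largest modulus of
an active entry of $U$, this gives $|u_t|\le g/2+O(\gamma^2)$.

For an active entry $\alpha$, the increment $\Delta U_\alpha$ is $-s_\alpha^k$ times a
logarithmic mean in $(0,1)$, and $s^k_\alpha=U_\alpha-u_t+\mu_t$. So the new value of
$U_\alpha$ lies between the old one and $u_t-\mu_t$. After a loaded step the new $g$ is
therefore at most $\max\{g,K\epsilon^2\}$. Together with Step~2, this shows that $g$ and
$u_t$ are $O(\epsilon^2)$. Consequently $\cE=2\omega+4v^2+O(\epsilon^4)$, which completes
the proof of (iii).

\smallskip\noindent\emph{Step 5: the energy.} Consider a loaded step. On the active entries
$r^k=\sigma\kappa_tv+O(\epsilon^2)$ and $s^k=O(\epsilon^2)$. On the main entries both are
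$O(\omega)$. Also $D_k\ge c\,\omega^2$ by Step~3. Thus there are absolute constants
$c_1,c_2>0$ with
\[
 c_1\omega\,(\cE-o(\gamma))\le D_k\le c_2\,\omega\,(\cE+o(\gamma)).
\]
By (i) and (iv), atom $0$ is near $(0,3\sgn\theta)$. In each block it takes mass
$(1+o(1))\omega$ from one column, at unit cost $4+o(1)$. The main entry of that column has
unit cost $13+o(1)$. So $\ip{C^k}{P^\circ-Z^{k+1}}=(18+o(1))\omega$, and
Lemma~\ref{lem:energy} gives
\[
 \Delta\cE=(18+o(1))\gamma\omega-D_k .
\]
Hence a loaded step changes $\cE$ by $o(\gamma)$. It increases $\cE$ when
$\cE\le\gamma/c_2$, and decreases $\cE$ when $\cE\ge20\gamma/c_1$. The unloaded steps
contribute $O(\gamma^2)$ in total, and $\gamma\le\cE\le5\gamma$ at time $0$. So (R1) holds
at time $k+1$ with $K_1:=2\max\{c_2,20/c_1,5\}$.
\end{proof}

\subsection{Bounces and flights}

Fix $K_1$ as in Lemma~\ref{lem:step}. A \emph{bounce} is a maximal interval of times with
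$\omega\ge\gamma^2$, and a \emph{flight} is a maximal interval of times with
$\omega<\gamma^2$. A run that starts in $\mathcal O$ begins with a bounce.

\begin{lemma}\label{lem:flight}
For a run that starts in $\mathcal O$, all times are regular, and all bounces and flights
are finite. During each flight $\theta$ changes sign while $v$ keeps its sign. The signs of
$v$ in consecutive flights are opposite.
\end{lemma}
\begin{proof}
We follow the run as long as all times have been regular. By Lemma~\ref{lem:step}, only
(R2) needs to be checked. The terms $\phi^k$ and $\lambda^k$ of \eqref{eq:rs} cancel in
every cross ratio. So Lemma~\ref{lem:step}(i) gives
\begin{equation}\label{eq:cross}
\begin{aligned}
 \Delta A_\sigma&=\gamma\big(\|x_0-(2\sigma,0)\|^2-4+o(1)\big),\\
 \Delta B_{i\sigma}&=\gamma\big(25-\|x_0-(0,3\sigma)\|^2+o(1)\big),\\
 \Delta B'_{ti\sigma}&=\gamma\big(16-\sigma\ip{x_i}{(4,-3\kappa_t)}+o(1)\big).
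\end{aligned}
\end{equation}
Up to $o(1)$, the point $x_0$ lies in the convex hull of $(\pm2,0)$ and $(0,\pm3)$. Hence
$\Delta B'\ge(7-o(1))\gamma$, and $B'$ always satisfies (R2). The quantities $A$ and $B$
change by $O(\gamma)$ per step. It therefore suffices to show that they are at least
$L+\gamma k+1$ at each regular time $k$.

\smallskip\noindent\emph{Bounces.} In a bounce, Lemma~\ref{lem:step}(iv) shows that
$|\theta|$ is large, so its sign is constant. Thus $v$ moves monotonically, by at least
$\gamma^2/5$ per step. As $v=O(\sqrt\gamma)$, a bounce has at most $\gamma^{-2}$ steps, and
it changes $A$ and $B$ by $O(1/\gamma)$. In particular the first bounce consists of regular
times, and
\begin{equation}\label{eq:inv}
 \bar A\ge10|\Theta|,\qquad B\ge\bar A/2,\qquad \bar A\ge4(L+\gamma k)
\end{equation}
holds at the start of the first flight. We show that \eqref{eq:inv} passes from each flight
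to the next.

\smallskip\noindent\emph{Flights.} Suppose that \eqref{eq:inv} holds at the start of a
flight, and let $\bar A_\circ,\Theta_\circ,v_\circ$ be the values at that time. By (R1) and
Lemma~\ref{lem:step}(iii), $|v|\ge c\sqrt\gamma$ and $\Delta v=O(\gamma^2)$ during the
flight, so $v$ keeps its sign. The step that enters the flight decreases $\omega$. By
Lemma~\ref{lem:step}(iv), $v$ and $\theta$ have opposite signs there. We treat the case
$\theta<0<v_\circ$; the other case is symmetric. By Lemma~\ref{lem:step}(ii), the flight
starts at $\theta=-(1+o(1))\bar A_\circ$.

In each step $\theta$ grows by $(1+o(1))v\ge c\sqrt\gamma$, whereas $\bar A$ changes by
$O(\gamma)$. As $\theta-\bar A$ is bounded above, the flight has
$O(\bar A_\circ/\sqrt\gamma)$ steps. So $A$, $B$ and $\gamma k$ change by $o(\bar A_\circ)$
during the flight and the next bounce. Throughout both, $A\ge0.8\bar A_\circ$,
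$B\ge0.4\bar A_\circ$ and $L+\gamma k+1\le0.3\bar A_\circ$. Hence all these times are
regular, and so is the first time of the next flight.

By Lemma~\ref{lem:step}(ii), $\omega$ is comparable to
\[
 e^{-\theta-\bar A}+e^{\theta-\bar A}+e^{|\Theta|-\bar A}.
\]
During the flight the first two terms are $O(\gamma^2)$, and their logarithms move
monotonically by at least $c\sqrt\gamma$ per step. The third is at most $\zeta_k$. So the
sum of $\omega$ over the flight is $O(\gamma^{3/2})$, and $v=(1+o(1))v_\circ$ throughout.
The step that leaves the flight increases $\omega$. By Lemma~\ref{lem:step}(iv),
$\theta>0$ there, and then $\theta=(1+o(1))\bar A_\circ$ by (ii). The next flight
therefore starts with $v<0<\theta$.

Thus $\theta$ crosses $[-\bar A_\circ,\bar A_\circ]$ at an asymptotically constant speed.
Put $p:=|\Theta_\circ|/\bar A_\circ\le1/10$. By Lemma~\ref{lem:step}(i)--(ii), the point
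$x_0$ is within $o(1)$ of $(0,-3)$, of one of $(\pm2,0)$, and of $(0,3)$, for fractions
$(1-p)/2$, $p$ and $(1-p)/2$ of the steps, each up to $o(1)$. The flight has
$T\ge\gamma^{-3}$ steps, so the next bounce has $o(T)$ steps. By \eqref{eq:cross}, from
the start of this flight to the start of the next,
\[
\begin{array}{ll}
 \bar A\ \text{ grows by}&\gamma T\,(9-5p+o(1)),\\[2pt]
 |\Theta|\ \text{ grows by at most}&\gamma T\,(8p+o(1)),\\[2pt]
 B\ \text{ grows by}&\gamma T\,(7+5p+o(1)).
\end{array}
\]
For $p\le1/10$ we have $9-5p\ge80p+\frac12$, $\ 7+5p\ge\frac12(9-5p)+2$ and $9-5p\ge8$.
So \eqref{eq:inv} holds at the start of the next flight, and the induction is complete.
\end{proof}

\begin{theorem}\label{thm:div}
There are $\rho,\varrho_0,c>0$ with the following property. Let the two input distributions
be uniform on four points each, within distance $\rho$ of
\[
 \{\pm(2,3),\ \pm(6,0)\}\qquad\text{and}\qquad\{\pm(2,-3),\ \pm(6,0)\},
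\]
point by point. Let $m=3$, let the weights be free, and let $\varrho\ge\varrho_0$. Then,
from every starting point in the nonempty open set $\mathcal O$, Algorithm~\ref{alg}
satisfies
\[
 \liminf_{k\to\infty}w_0^k=0,\qquad \limsup_{k\to\infty}w_0^k\ge c/\varrho,\qquad
 \limsup_{k\to\infty}\|Z^k-Y^k\|\ge c/\varrho,
\]
and the barycenters $Q^k$ do not converge. These runs are $O(1/\varrho)$-admissible, and
some of them have $\Lambda^0=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flight} there are infinitely many flights and bounces. When $\theta$
changes sign in a flight, Lemma~\ref{lem:step}(ii) and (R2) give $\omega=O(\zeta_k)$, which
tends to zero.

Between two flights $v$ changes sign, in steps of size $O(\gamma)$. So there is a time at
which $v^2=o(\gamma)$. At this time (R1) and Lemma~\ref{lem:step}(iii) give
$\omega\ge\gamma/(3K_1)$. Parts (i) and (iv) of that lemma then give
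$\|Z^{k+1}-Y^{k+1}\|\ge|\Delta v|\ge\omega/5$ and $x_0=(0,\pm3)+o(1)$. The other two atoms
stay within $o(1)$ of $(\pm4,0)$. Hence the integral against $Q^k$ of a continuous cutoff
function around $(0,\pm3)$ has lower limit $0$ and a positive upper limit. The last
assertion follows from the construction of $\mathcal O$.
\end{proof}

\begin{remark}
{\bf(a)} Multiplying all support points by $s>0$ has the same effect as dividing $\varrho$
by $s^2$. So for every $\varrho>0$ there is an instance on which Algorithm~\ref{alg}
diverges.

\noindent{\bf(b)} If $x$ is frozen, the analysis of \cite{WB14} gives $Z^k-Y^k\to0$. The
divergence is therefore caused by the third block. By Theorem~\ref{thm:conv} and
Remark~\ref{rem:nd}, convergence for large $\varrho$ is restored by prescribing the weights
or by an arbitrarily small generic change of the input masses.
\end{remark}

\section{Conclusions}

With a large fixed penalty and a positive, nearly feasible start, the 3-block B-ADMM
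converges to a stationary point of the barycenter problem for generic input masses, and for
all input masses when the weights are prescribed. With free weights and degenerate masses
it can diverge on open sets, however large the penalty is. This answers the question in
\cite{QP18}: the method is not globally convergent in general, but for large penalties the
failure is confined to finitely many hyperplanes of masses.

Our penalty threshold comes from compactness and is not explicit, and we give no rate of
convergence. Explicit bounds, and the behaviour of the heuristic variants in
Remark~\ref{rem:alg}(b), remain open. Proposition~\ref{prop:stab} holds for arbitrary
bounded cost sequences, so it is also available for other nonconvex transport problems.

\end{document}
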